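# Closing the loop on convergent $Q$-learning: cycles and intractable fixed points

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for stabilized variants of $Q$-learning with linear function approximation usually hold the sampling distribution fixed. We study the closed loop, in which an $\epsilon$-greedy agent collects its own data. We first give a ten-state problem with tabular features on which coupled $Q$-learning, run online or with experience replay under standard step sizes, fails to converge with positive probability. We then show that approximating a closed-loop fixed point is PPAD-complete for indicator features, and that with $K$ features it takes any algorithm $2^{\Omega(K)}$ simulator calls in the worst case. For ordinary $Q$-learning, both lower bounds hold at constant accuracy. For coupled and ridge-regularized $Q$-learning, at accuracy of order $K^{-2}$, the first holds even for lookup tables and the second even when $Q^*$ is exactly representable. All constructions have at most two actions per state and work for any fixed discount and exploration rate in $(0,1)$.

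## 1 Introduction

This paper concerns the convergence of $Q$-learning with linear function approximation when the agent collects its own data. The standard algorithm can diverge [3, 4], and several repairs are known. Carvalho, Melo and Santos [1] introduced *coupled $Q$-learning* (CQL), whose target network is a shrunken copy of the main network. Ridge regularization has a similar effect [5, 6, 7]. The convergence theorem for CQL assumes a replay buffer with a fixed distribution, although its authors infer from online experiments that this assumption is unnecessary. In DQN [2], which inspired the method, the values choose the actions, the actions fill the buffer, and the buffer determines the values.

Less is known about this closed loop. For suitably smoothed greedy policies, fixed points exist by Brouwer's theorem, an argument that goes back to de Farias and Van Roy [8] and was extended in [9, 10]. The iterates stay bounded under suitable exploration [10, 12], but the fixed point need not be unique [11]. Convergence is known when the policy responds weakly enough to the values [5, 13, 14]. These results leave open whether some better update could reach the fixed points in reasonable time.

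The negative results we know of concern particular algorithms with non-tabular features. They include chattering [15], the limit behaviors of $\epsilon$-greedy linear DQN [16] and, closest to our first theorem, persistent cycles of $Q$-learning with coarse classes [17]. Related equilibria appear in economics [18]. PPAD-hardness is known for mean-field games [19] and performative prediction [20], where the response of the environment to the population or predictor is part of the input. Our environment is an ordinary, fixed Markov decision problem.

Our starting point is a feature of the CQL target update. In a lookup table, it multiplies each value by the frequency with which that entry is sampled. A state can therefore change the value of an action elsewhere just by being visited more often, and we use this effect to wire decisions together. We obtain three results.

- **Non-convergence in a table.** On a ten-state problem, with positive probability, the greedy policy of CQL alternates forever between being optimal and earning nothing (Theorem 1).
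- **Computational hardness.** Approximating a closed-loop fixed point is PPAD-complete for indicator features. For CQL, ridge regularization and a family of similar stabilizers, this holds in tables, at inverse-polynomial accuracy (Theorem 2).
- **An unconditional lower bound.** Any algorithm needs exponentially many simulator calls, in the worst case, to approximate such a fixed point. For the stabilized methods, at inverse-polynomial accuracy, this holds with $Q^*$ in the span of the features (Theorem 3).

The last two results are about the fixed points themselves, so they apply however the updates are organized. They do not say that good policies are hard to find.

**Notation:** We write $\mathbb 1[\cdot]$ for an indicator and $\|\cdot\|_\infty$ for the maximum norm. The letter $c$ denotes positive constants that depend only on the discount, the exploration rate and the method considered.

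## 2 Background

We consider finite episodic Markov decision problems (MDPs) in which no state can occur twice in an episode. Each state has either a single action or the two actions $0$ and $1$. Rewards lie in $[-1,1]$, the discount is $\gamma\in(0,1)$, and $Q^*$ is the optimal action-value function.

For a policy $\pi$, let $\mu_\pi(x,a)$ be the expected number of visits to $(x,a)$ in an episode divided by the expected episode length. This is the distribution of a large buffer filled by $\pi$.

Fix $\epsilon\in(0,1)$. A policy is *$\epsilon$-soft* if every action has probability at least $\epsilon/2$. It is *$\epsilon$-greedy* for $Q$ if, in addition, every non-maximizing action has probability exactly $\epsilon/2$.

### 2.1 $Q$-learning with function approximation

Let $Q_w=\phi^Tw$, with $\phi(x,a)\in\mathbb R^K$ and $\|\phi(x,a)\|_2\le1$. Features are zero after termination. We assume that $\Sigma_\mu=\mathbb E_\mu[\phi\phi^T]$ is non-singular for the uniform policy, and hence for every $\epsilon$-soft policy. *Indicator features* are indicators of disjoint sets of state-action pairs, which need not cover all pairs. They are *tabular* if each pair has its own feature. A *blank* is a single-action state with zero features.

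For a fixed distribution $\mu$, the methods of interest seek a main vector $v$ and a target vector $u$ such that

$$\Sigma_\mu v=\mathbb E_\mu\Big[\phi(x,a)\big(r+\gamma\max_{a'}Q_u(x',a')\big)\Big],\qquad u=g(\Sigma_\mu)\,v. \tag{1}$$

Ordinary $Q$-learning has $g\equiv1$, and ridge regularization has $g(m)=m/(m+\eta)$ with $\eta>0$. CQL has $g(m)=m$ and uses the updates

$$u\leftarrow u+\alpha\big(\phi(x,a)Q_v(x,a)-u\big),\qquad v\leftarrow v+\beta\,\phi(x,a)\big(r+\gamma\max_{a'}Q_u(x',a')-Q_v(x,a)\big). \tag{2}$$

Eliminating $v$ from (1) gives a fixed-point equation for $u$. For indicator features and $0\le g\le1$, the corresponding map is a $\gamma$-contraction in the maximum norm. For CQL with any features, it is a Euclidean $\gamma$-contraction [1]. In both cases the solution is unique and continuous in $\mu$.

A *rule* is a map $\mu\mapsto Q_\mu$ giving the values on which a method bases its actions once it has fitted $\mu$. We treat two classes.

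- A rule is **attenuated** if $Q_\mu$ is $Q_u$ or $Q_v$ from (1), where $g$ is a rational function with rational coefficients, $0<g\le1$ on $(0,1]$, and $g(0)=0$. We write $q$ for the order of this zero. CQL and ridge regularization (with rational $\eta$) have $q=1$.
- A rule is **averaging** if it has the following property. Suppose the features are indicators, and every pair with a non-zero feature leads only to blanks or to termination. Then each weight of $Q_\mu$ is the $\mu$-average reward of the pairs carrying that feature. The fixed points of $Q$-learning, SARSA, fitted $Q$-iteration and Greedy-GQ [26] have this property, as does the output $Q_v$ of CQL.

Within the family (1), stability forces $g(0)=0$. Let a state with scalar feature $\sqrt m$ lead to a final state with feature $1$, with zero rewards and sampling weights $1-m$ and $m$. The fixed-point map multiplies $u$ by

$$\frac{\gamma(1-m)\,g\big(m(2-m)\big)}{(2-m)\sqrt m},$$

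which is unbounded as $m\to0$ if $g(0)>0$.

## 3 $Q$-learning in closed loop

An $\epsilon$-soft policy $\pi$ is a **$\delta$-equilibrium** of a rule if

$$Q_{\mu_\pi}(x,a)<\max_{a'}Q_{\mu_\pi}(x,a')-\delta\quad\Longrightarrow\quad\pi(a\mid x)=\epsilon/2 .$$

A vector $w$ is a **$\delta$-solution** if $\|Q_w-Q_{\mu_\pi}\|_\infty\le\delta$ for some $\delta$-equilibrium $\pi$. Ties may be broken differently in states with the same features. This freedom lets the definition cover limits at which the values converge while the policy keeps switching.

**Proposition 1.** *Consider a rule that is continuous in $\mu$. Suppose episode $t$ is played $\epsilon$-greedily for $Q_t$. Let $\mu_t$ be the empirical distribution of the last $n_t\le t$ episodes, where $n_t$ is deterministic and $n_t/\log t\to\infty$. With probability 1, if $Q_t\to Q_\infty$ and $Q_t-Q_{\mu_t}\to0$, then $Q_\infty=Q_{\mu_\pi}$ for a $0$-equilibrium $\pi$.*

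*Proof.* The expected visit counts of the policies that are $\epsilon$-greedy for $Q_\infty$ form a polytope, defined by the flow equations and linear constraints on the action probabilities. If $Q_t\to Q_\infty$, all but finitely many episodes use such a policy. By Azuma's inequality and the Borel–Cantelli lemma, the average visit counts in the buffer approach this polytope. Along a subsequence, therefore, $\mu_t\to\mu_\pi$ with $\pi$ $\epsilon$-greedy for $Q_\infty$. Continuity gives $Q_\infty=Q_{\mu_\pi}$. $\square$

Thus an agent that fits its buffer in the limit, and has come within $\delta$ of that limit, holds a $\delta$-solution.

### 3.1 Convergence analysis

We run CQL under the following conditions.

**(I)** Initially $u=v=0$. The episodes before episode $T\ge1$ form a warm-up with uniformly random actions. Each later episode is played $\epsilon$-greedily for the current $Q_v$.

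**(II)** After episode $t$, the update (2) is applied with step sizes $\alpha_t,\beta_t$. In the *online* scheme, it is applied to each transition of that episode in order. In the *replay* scheme, it is applied to one transition drawn uniformly from all transitions of earlier episodes, if there are any.

**(III)** The step sizes are deterministic, lie in $(0,1]$ and are square-summable. Moreover, $\alpha_t=o(\beta_t)$ and $t\alpha_t\to\infty$.

**Theorem 1.** *For all $\gamma,\epsilon\in(0,1)$ there is an MDP with ten states, tabular features and positive optimal return on which the following event has positive probability under (I)–(III), in either scheme. The iterates do not converge, and their greedy policy is optimal infinitely often and has return zero infinitely often. The probability of this event tends to 1 as $T\to\infty$.*

Before the proof, we comment on the conditions. Condition (I) allows the usual DQN warm-up, or none. Condition (III) holds for $\alpha_t=t^{-a}$ and $\beta_t=t^{-b}$ with $1/2<b<a<1$. Since the features are tabular, ordinary online $Q$-learning converges to $Q^*$ under the same exploration [27]. The failure is caused by the stabilizer.

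#### 3.1.1 Proof of Theorem 1

We give the construction for a general $g$, since Theorem 2 uses it again. A *network* has nodes $1,\dots,n$, thresholds $\theta_j\in[0,1]$, and weights $W_{jia}\ge0$ satisfying

$$\sum_{i,a}W_{jia}=1\ \text{ for each } j,\qquad\sum_{j,a}W_{jia}\le2\ \text{ for each } i.$$

Node $i$ corresponds to a two-action state $x_i$. The *signal* of node $j$ under a policy $\pi$ is

$$y_j=\sum_{i,a}W_{jia}\,\pi(a\mid x_i)\in[0,1].$$

Put $h(y)=g\big(\epsilon(1+y)/(24n)\big)$. The MDP has states $x_j,e_j,z_j$ for each node and an idle state $o$. Episodes start at a uniformly chosen $x_i$.

| Pair | Reward | Next state |
|---|---|---|
| $(x_i,a)$ | $-a\gamma\frac{\epsilon}{12}h(\theta_i)$ | $e_j$ with probability $\frac16\big(W_{jia}+\mathbb 1[j=i,a=0]\big)$; $z_i$ with probability $\frac{a\epsilon}{12}$; termination with probability $\frac\epsilon2C_{ia}$; otherwise $o$ |
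| $(e_j,0)$ | $0$ | termination |
| $(e_j,1)$ | $-1$ | $z_j$ |
| $z_j$ | $1$ | termination |
| $o$ | $0$ | termination |

Here $C_{ia}\le1/2$ is the total probability of moving from $(x_i,a)$ to the states $e_j$. The state $e_j$ lets exploratory visits through to $z_j$, but passes no value back.

**Lemma 1.** *With tabular features, the solution of (1) satisfies $v(x_j,0)=v(e_j,0)=0$ and $v(e_j,1)\le\gamma-1$. If $\pi$ is $\epsilon$-soft and $\pi(1\mid e_j)=\epsilon/2$ for all $j$, then the expected episode length is 2 and, for $\mu=\mu_\pi$,*

$$\mu(z_j)=\frac{\epsilon(1+y_j)}{24n},\qquad v(x_j,1)=\frac{\gamma\epsilon}{12}\big(h(y_j)-h(\theta_j)\big). \tag{3}$$

*Proof.* We have $u(z_j)=g(\mu(z_j))\in[0,1]$ and $u(o)=u(e_j,0)=0$. Hence $v(e_j,1)\le\gamma-1$, so $\max_au(e_j,a)=0$ and $v(x_j,0)=0$.

Given the first pair $(x_i,a)$, the expected length is $1+(1-\frac\epsilon2C_{ia})+\frac\epsilon2C_{ia}=2$. With $p=\pi(1\mid x_j)$, the expected number of visits to $z_j$ is

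$$\frac1n\Big(\frac{\epsilon p}{12}+\frac\epsilon2\cdot\frac{y_j+1-p}{6}\Big)=\frac{\epsilon(1+y_j)}{12n}.$$

Both formulas in (3) follow. $\square$

Now take $g(m)=m$, $n=3$, all thresholds equal to $1/2$, and

$$y_1=\pi(0\mid x_3),\qquad y_2=\pi(1\mid x_1),\qquad y_3=\pi(1\mid x_2).$$

This is the feedback pattern of Jordan's three-player matching pennies [21]. The optimal policy takes action 1 at every $x_j$ and action 0 at every $e_j$, and its return is positive. Taking action 0 everywhere has return zero.

For $t\ge T$, let $b_j=(2y_j-1)/(1-\epsilon)\in[-1,1]$, computed from the policy of episode $t$. The following result is proved in Supplement B.

**Proposition 2.** *With probability tending to 1 as $T\to\infty$, there are times $\tau_T<\tau_{T+1}<\cdots$ tending to infinity and a continuous path $S(\tau)\in\mathbb R^3$ such that, for all $t\ge T$:*

1. *$\dot S=b-S$ on $[\tau_t,\tau_{t+1})$, with the $b$ of episode $t$, and $S_j(\tau_T)\ge1$ for each $j$.*
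2. *Action 0 is the only greedy action at each $e_j$, and $v_t(x_j,0)=0$.*
3. *If $|S_j(\tau)|\ge0.01$ for some $\tau\in[\tau_t,\tau_{t+1})$, then $v_t(x_j,1)$ has the sign of $S_j(\tau)$ and modulus at least $c$.*

We work on this event. Extend the indices by $S_{j+3}=-S_j$ and $b_{j+3}=-b_j$. For every $j$, we then have $b_{j+1}=\operatorname{sign}S_j$ whenever $|S_j|\ge0.01$. Let $I_j$ be the condition

$$S_j\ge\tfrac12,\qquad S_{j+1}\ge\tfrac13,\qquad S_{j+2}\ge0.01 .$$

Condition $I_1$ holds initially. We show that $I_j$ leads to $I_{j+1}$ after a finite time of at least $\log1.5$.

Follow the path from $I_j$ until $S_j=-0.01$ or $S_{j+1}=0.01$. Until then $b_{j+2}=1$, so $S_{j+2}\ge0.01$ and $b_j=-1$. Thus $1+S_j$ decays exponentially at unit rate, and we distinguish two stages.

- $S_j$ takes time at least $\log(1.5/1.01)$ to reach $0.01$. Meanwhile $b_{j+1}=1$, so $S_{j+1}$ stays at least $1/3$ and ends at least $1-\frac23\cdot\frac{1.01}{1.5}>0.55$.
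- $S_j$ takes a further time $\log(1.01/0.99)$ to reach $-0.01$. Meanwhile $b_{j+1}\ge-1$, so $S_{j+1}\ge1.55\cdot\frac{0.99}{1.01}-1>\frac12$.

The interval therefore ends with $S_{j+3}=0.01$ and $S_{j+1}>1/2$. It lasts at least $\log1.5$, so at its end $S_{j+2}\ge1-0.99/1.5>1/3$. This is $I_{j+1}$.

When $j\equiv1\pmod6$, condition $I_j$ makes all three values $v_t(x_i,1)$ at least $c$. When $j\equiv4\pmod6$, it makes them all at most $-c$. This proves the theorem for large $T$.

For any shorter warm-up, fix a large $T$ and a history up to episode $T$ after which the event has positive conditional probability. That history also has positive probability under the shorter warm-up, because every action has probability at least $\epsilon/2$. The two processes have the same law thereafter. $\square$

### 3.2 Complexity analysis

Theorem 1 leaves open whether other step sizes, buffers or updates could reach an equilibrium quickly. We address this first for a known model.

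**Theorem 2.** *Fix rational $\gamma,\epsilon\in(0,1)$, and consider finding a $\delta$-solution when the MDP and features are given explicitly.*

**(a)** *For every attenuated rule, the problem is PPAD-hard with $\delta=cK^{-2q}$, tabular features and episodes of at most three steps.*

**(b)** *For every averaging rule, it is PPAD-hard with $\delta=c$, indicator features and episodes of at most three steps.*

**(c)** *It belongs to PPAD for ordinary $Q$-learning and attenuated rules with indicator features, and for CQL with arbitrary features.*

The problem is thus as hard as computing a Nash equilibrium, even though the MDPs in (a) are solved by three steps of dynamic programming. When the model is unknown, no complexity assumption is needed. A *simulator call* returns the reward and the exact next-state distribution of any chosen pair.

**Theorem 3.** *Fix $\gamma,\epsilon\in(0,1)$ and an averaging or attenuated rule. For infinitely many $K$ there is a family of MDPs, with common states, $K$ common indicator features and episodes of length $O(K\log K)$, with the following property. Any randomized algorithm that finds a $\delta$-solution with probability at least $1/2$ on every member makes at least $2^{cK}$ simulator calls in the worst case.*

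**(a)** *For an averaging rule, this holds with $\delta=c$.*

**(b)** *For an attenuated rule, it holds with $\delta=cK^{-2q}$, and $Q^*$ lies in the span of the features for every member.*

By Proposition 1, these bounds apply to the time that any convergent agent of the kind described there needs to come within $\delta$ of its limit. The output $Q_v$ of CQL belongs to both classes. Some loss of scale in the attenuated cases is to be expected, because CQL multiplies a typical bootstrapped value by about $1/K$. As Theorem 1 illustrates, these small terms can decide the whole policy.

#### 3.2.1 Proof of Theorem 2

We reduce from Pure-Circuit [22], stated in Supplement A. We may assume that each node is an input of at most one gate: a node with several uses is replaced in those gates by the leaves of a tree of PURIFY gates, which copies the values 0 and 1 faithfully. By taking disjoint copies, we may also assume that the number $n$ of nodes is large.

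Put $\Delta=(1-\epsilon)/4$ and define a network as follows.

- For a NOR gate with inputs $i,i'$ and output $j$, let $y_j=\frac12\big(\pi(0\mid x_i)+\pi(0\mid x_{i'})\big)$ and $\theta_j=\frac12+\Delta$.
- For a PURIFY gate with input $i$ and outputs $j,j'$, let $y_j=y_{j'}=\pi(1\mid x_i)$, $\theta_j=\frac12-\Delta$ and $\theta_{j'}=\frac12+\Delta$.

Suppose we have an MDP in which every $\delta$-equilibrium $\pi$ satisfies $Q_{\mu_\pi}(x_j,0)=0$ and

$$|y_j-\theta_j|\ge\Delta\quad\Longrightarrow\quad\operatorname{sign}(y_j-\theta_j)\,Q_{\mu_\pi}(x_j,1)>3\delta. \tag{4}$$

Given a $\delta$-solution $w$, with associated equilibrium $\pi$, assign node $j$ the value 1 if $Q_w(x_j,1)>2\delta$, the value 0 if $Q_w(x_j,1)<-2\delta$, and $\bot$ otherwise. Two facts follow. A node assigned $a\in\{0,1\}$ has $\pi(a\mid x_j)=1-\epsilon/2=\frac12+2\Delta$. By (4), a node whose signal is at least $\Delta$ above its threshold is assigned 1, and one at least $\Delta$ below is assigned 0.

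At a NOR gate, two inputs 0 give $y_j=\frac12+2\Delta$, while an input 1 gives $y_j\le\frac12$. At a PURIFY gate, an input 0 or 1 gives the signal $\frac12\mp2\Delta$, so both outputs copy it. Any signal is at distance at least $\Delta$ from one of the two thresholds, so at least one output differs from $\bot$. All gates are satisfied, and it remains to supply the MDP.

**(a)** Use the MDP of Section 3.1.1, for which $K=5n+1$. Under any $\epsilon$-soft policy, the pairs $(x_j,1)$ and $(e_j,1)$ have frequency at least $c/n$. At these pairs, $u$ therefore equals $v$ times a factor of at least $cn^{-q}$.

By Lemma 1, action 1 at $e_j$ is worse than action 0 by more than $\delta$, whether the rule uses $Q_u$ or $Q_v$. Hence (3) holds at every $\delta$-equilibrium. For large $n$ we have $h'\ge cn^{-q}$ on $[0,1]$, which gives (4) with $\delta=cK^{-2q}$.

**(b)** Let $\omega_{ji}=W_{ji0}+W_{ji1}$, and start at a uniformly chosen $x_i$. Both actions have reward zero. Action 1 carries feature $i$, and action 0 has zero features. The next state is a blank that records $(i,a)$.

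From this blank, with probability $\omega_{ji}/2$, the process moves to a final single-action state with feature $j$ and reward $W_{jia}/\omega_{ji}-\theta_j$. With the remaining probability it terminates. The average reward on feature $j$ is

$$\frac{y_j-\theta_j}{1+2\pi(1\mid x_j)} .$$

For an averaging rule, (4) therefore holds with $\delta=\Delta/10$.

**(c)** Identify an $\epsilon$-soft policy with its probabilities $p_x\in[\epsilon/2,1-\epsilon/2]$ of action 1. The distribution $\mu_p$ is computable in polynomial time. Its Lipschitz constant in $p$, and the norm of $\Sigma_{\mu_p}^{-1}$, are at most $2^{\mathrm{poly}}$ in the input size.

Polynomially many iterations of the contraction in Section 2.1 give values $\tilde Q_p$ within $\delta/8$ of $Q_{\mu_p}$, uniformly in $p$. Both are $2^{\mathrm{poly}}$-Lipschitz in $p$. Define

$$\Gamma(p)_x=\operatorname{clip}_{[\epsilon/2,\,1-\epsilon/2]}\big(p_x+\tilde Q_p(x,1)-\tilde Q_p(x,0)\big).$$

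Finding $p$ with $\|\Gamma(p)-p\|_\infty\le\xi=2^{-\mathrm{poly}}$ is in PPAD (Supplement A).

Wherever the two values of $\tilde Q_p$ differ by more than $\delta/2$, the coordinate $p_x$ is within $\xi$ of the corresponding endpoint. Round it to that endpoint, and call the resulting policy $p'$. For small enough $\xi$ we have $\|Q_{\mu_{p'}}-\tilde Q_p\|_\infty\le\delta/4$. Hence $p'$ is a $\delta$-equilibrium, and the weights of $\tilde Q_p$ are a $\delta$-solution. $\square$

#### 3.2.2 Proof of Theorem 3

We reduce from the query problem for Brouwer fixed points [23, 24], with the constants $\Lambda$ and $\delta_0$ of Supplement A. Let $f:[0,1]^n\to[0,1]^n$ be $\Lambda$-Lipschitz. Fix an integer $L\ge(4\Lambda+3)/\delta_0$, and an odd $M=O(\log n)$ such that

$$nL\exp\big(-M(1-\epsilon)^2/2\big)\le1/L .$$

States record the history of the episode, which has two stages.

1. For each label $(i,l)\in[n]\times[L]$, the agent meets $M$ *decision states*, each followed by three single-action steps. At a decision state, action 1 carries feature $(i,l)$, and action 0 has zero features and zero reward. Let $\zeta_i$ be the fraction of the labels $(i,l)$, $l\in[L]$, for which most of the $M$ actions were 1.
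2. For each label there are $M$ *payment steps*, each followed by a blank.

Every episode has length $6nLM$. For a policy $\pi$, put $y=\mathbb E_\pi f(\zeta)$.

**Construction for (a).** Decisions have reward zero and are followed by three blanks. A payment step for $(i,l)$ carries feature $(i,l)$ and has reward $f_i(\zeta)-l/L$. The average reward on this feature is $y_i-l/L$ times a factor in $[\frac12,1]$. Here $K=nL$.

**Construction for (b).** Add one feature for each $i$, carried by single-action states of reward 1 that we call *$i$-gauges*. Thus $K=n(L+1)$. Put $h(y)=g\big((1+y)/(6n)\big)$.

At a decision labeled $(i,l)$, action 1 has reward $-\gamma h(l/L)$ and is followed by an $i$-gauge and two blanks. Action 0 is followed by a blank, an $i$-gauge and a blank. A payment step for $(i,l)$ is an $i$-gauge with probability $f_i(\zeta)$, and a blank otherwise.

The $i$-gauges have frequency $(1+y_i)/(6n)$ and always lead to blanks. Equation (1) gives them target weight $h(y_i)$, so

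$$v_{(i,l)}=\gamma\big(h(y_i)-h(l/L)\big).$$

Feature $(i,l)$ has frequency at least $\epsilon/(12nL)$, so $u_{(i,l)}$ equals $v_{(i,l)}$ times a factor of at least $cn^{-q}$. Also $h'\ge cn^{-q}$ for large $n$.

Rewards at blanks do not enter (1). Working backwards, set each to $-\gamma$ times the expected optimal value of the next state. Then $Q^*$ is $0$ at blanks and for action 0, is $1$ at gauges, and is $\gamma(1-h(l/L))$ for action 1 at label $(i,l)$. All rewards lie in $[-1,1]$, and $Q^*$ is in the span of the features.

**Decoding.** In both constructions, with the stated $\delta$, the following holds for every $\epsilon$-soft policy. If $|y_i-l/L|\ge1/L$, then the value of action 1 at label $(i,l)$ has the sign of $y_i-l/L$ and modulus greater than $\delta$. Call such a label *determined*.

In a $\delta$-equilibrium, each decision with a determined label takes the greedy action with probability $1-\epsilon/2$, whatever the history. By Hoeffding's inequality, with probability at least $1-1/L$ the majority is the greedy action at every determined label. On that event $\|\zeta-y\|_\infty\le2/L$. Consequently,

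$$\|y-f(y)\|_\infty\le\mathbb E_\pi\|f(\zeta)-f(y)\|_\infty\le(2\Lambda+1)/L .$$

Given a $\delta$-solution $w$, let $\hat y_i$ be the fraction of $l\in[L]$ with $w_{(i,l)}>0$. The signs are correct at all determined labels, so $\|\hat y-y\|_\infty\le2/L$. Hence

$$\|f(\hat y)-\hat y\|_\infty\le(4\Lambda+3)/L\le\delta_0 .$$

The states and features do not depend on $f$, and each simulator call can be answered with at most one evaluation of $f$. Since $K=\Theta(n)$, the bound in Supplement A completes the proof. $\square$

The proof of (a) needs only that an action worse by more than $\delta$ has probability *at most* $\epsilon/2$. It therefore also covers the fixed points of Boltzmann exploration at any constant inverse temperature above $\delta^{-1}\log(2/\epsilon)$.

## 4 Conclusions and future work

Convergence for every fixed sampling distribution does not imply convergence when the agent chooses that distribution. Within the family (1), the attenuation needed to prevent divergence makes the values depend on visit frequencies, and this dependence makes the closed-loop fixed points intractable even in a table. For averaging rules, shared features have the same effect.

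Our bounds are worst-case, and we have run no experiments. They do not apply to methods that remove the feedback, for example by reweighting episodes to a fixed reference policy, or to methods that pursue a different solution concept. Theorem 1 gives failure with probability approaching 1 as the warm-up grows. Whether that probability equals 1 without a warm-up remains open.

## Broader impact

This work is theoretical. It suggests caution in applying fixed-buffer guarantees to deployed agents that retrain on their own data.

# Supplementary Material

## A Results used from the literature

**Pure-Circuit [22].** An instance consists of nodes and gates, with each node the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ to the nodes, subject to the following constraints.

- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and is 0 if either input is 1.
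- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete.

**Query complexity of Brouwer fixed points** ([23], extending [24] to randomized algorithms). There are constants $\Lambda,\delta_0,c_0>0$ with the following property for all large $n$. Suppose a randomized algorithm has oracle access to a map $f:[0,1]^n\to[0,1]^n$ that is $\Lambda$-Lipschitz in the maximum norm. If, for every such $f$, it finds $y$ with $\|f(y)-y\|_\infty\le\delta_0$ with probability at least $1/2$, then it makes at least $2^{c_0n}$ queries in the worst case.

**Membership in PPAD [25].** Consider a family of self-maps of rational boxes that are computable in polynomial time and have Lipschitz constants $2^{\mathrm{poly}}$. Finding a point moved by at most $\xi$, with $\xi>0$ given in binary, is in PPAD.

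## B Proof of Proposition 2

### B.1 A tracking lemma

Call a sequence $\xi_t$ *negligible* if, for every $\rho\in(0,1]$, we have $\sup_{t\ge\rho T}|\xi_t|\to0$ in probability as $T\to\infty$. Conditional expectations are taken given the history before episode $t$.

**Lemma 2.** *Let $a_t$ be $\alpha_t$ or $\beta_t$, and suppose that*

$$X_{t+1}=X_t+a_t\big(\kappa_t(\psi_t-X_t)+\xi_t+D_{t+1}\big).$$

*Assume that $X_t,\psi_t,\kappa_t,D_t$ are uniformly bounded, that $D_t$ is a martingale difference sequence, and that $\xi_t$ and $(\psi_{t+1}-\psi_t)/a_t$ are negligible. Assume also that there is $\kappa>0$ such that, for every $\rho\in(0,1]$, the probability that $\kappa_t\ge\kappa$ for all $t\ge\rho T$ tends to 1. Then $X_t-\psi_t$ is negligible.*

*Proof.* The tail $Z_t=\sum_{s\ge t}a_sD_{s+1}$ is negligible, by square-summability and Doob's inequality. The sequence $E_t=X_t-\psi_t+Z_t$ satisfies

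$$E_{t+1}=(1-a_t\kappa_t)E_t+a_t\xi'_t,\qquad\xi'_t=\xi_t+\kappa_tZ_t-\frac{\psi_{t+1}-\psi_t}{a_t},$$

and $\xi'_t$ is negligible. If $\kappa_s\ge\kappa$ and $a_s\kappa_s\le1$ from time $t_0$ onwards, induction gives

$$|E_t|\le|E_{t_0}|\exp\Big(-\kappa\sum_{s=t_0}^{t-1}a_s\Big)+\frac1\kappa\sup_{s\ge t_0}|\xi'_s|. \tag{5}$$

Take $t_0=\lceil\rho T/2\rceil$. Since $ta_t\to\infty$, the sum in (5) tends to infinity uniformly over $t\ge\rho T$. $\square$

### B.2 The weights

All step sizes lie in $(0,1]$ and the initial weights are zero. Induction on (2) shows that:

- all weights lie in $[-1,1]$;
- $u$ and $v$ are non-negative at $z_j$ and non-positive at $(e_j,1)$;
- $u$ and $v$ vanish at $(e_j,0)$, $o$ and $(x_j,0)$.

Every pair is visited in every episode with conditional probability bounded below by a positive constant. By Azuma's inequality and a union bound, with probability tending to 1 its frequency in the buffer is bounded below for all $t\ge\rho T$. For the same reason, the stored fraction of transitions from $(x_j,1)$ that lead to $z_j$ differs negligibly from $\epsilon/12$.

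In both schemes, therefore, the conditional probability of updating a given pair satisfies the condition on $\kappa_t$ in Lemma 2. In particular, with probability tending to 1, each $(e_j,1)$ is updated before episode $T$. Its value is strictly negative from then on. This proves item 2, and we work on that event.

Let $B_t$ be the number of transitions stored before episode $t$, and let $\mu_t$ be their empirical distribution. We apply Lemma 2 three times.

- With $a_t=\beta_t$ and $\psi_t=1$, it shows that $v_t(z_j)-1$ is negligible.
- With $a_t=\beta_t$ and $\psi_t=\frac{\gamma\epsilon}{12}\big(u_t(z_j)-\frac{\epsilon}{48}\big)$, whose increments are $O(\alpha_t)$, it shows that $v_t(x_j,1)-\psi_t$ is negligible.
- In the replay scheme, with $a_t=\alpha_t$, $\kappa_t=1$ and $\psi_t=\mu_t(z_j)$, whose increments are $O(1/t)$, it shows that $u_t(z_j)-\mu_t(z_j)$ is negligible.

### B.3 The slow variables

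Fix $j$. In the online scheme, put $m_t=u_t(z_j)$ and $a_t=\alpha_t$. In the replay scheme, put $m_t=\mu_t(z_j)$ and $a_t=1/B_t$. In both cases $a_t$ is known before episode $t$, has infinite sum, and is bounded by a deterministic square-summable sequence.

Let $N_t$ indicate a visit to $z_j$ in episode $t$, and let $\ell_t\le3$ be the length of that episode. In both schemes,

$$m_{t+1}=m_t+a_t\big(N_t-\ell_tm_t+\xi_t\big) \tag{6}$$

with $\xi_t$ negligible. Online, this follows by composing the $\ell_t$ updates and using that $v_t(z_j)-1$ is negligible. In the replay scheme, it is the recursion for an empirical frequency.

Put $\lambda=\epsilon(1-\epsilon)/144$ and $s_t=(m_t-\epsilon/48)/\lambda$. By Section B.2,

$$v_t(x_j,1)-\frac{\gamma\epsilon\lambda}{12}\,s_t\quad\text{is negligible.} \tag{7}$$

During the warm-up, $\mathbb EN_t=(2+\epsilon)/72$ and $\mathbb E\ell_t=(25-\epsilon)/12$. Hence $m_T$ tends in probability to their ratio. This follows from the law of large numbers in the replay scheme, and from (5) on $[T/2,T]$ in the online scheme. Therefore

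$$s_T\longrightarrow\frac{3(16-\epsilon)}{\epsilon(25-\epsilon)}>1\quad\text{in probability.}$$

For $t\ge T$, Lemma 1 shows that $N_t-\ell_tm_t$ has conditional mean $2\lambda(b_j-s_t)$. Equation (6) becomes

$$s_{t+1}=s_t+a_t\big(2(b_j-s_t)+\xi_t/\lambda+D_{t+1}\big),$$

with bounded martingale differences $D_{t+1}$.

Take $T$ large enough that $2a_t<1$ for $t\ge T$. Set $\tau_T=0$ and $\tau_{t+1}=\tau_t-\log(1-2a_t)$, so that $\tau_t\to\infty$. Define $S_j$ by $S_j(\tau_T)=s_T$ and $\dot S_j=b_j-S_j$. This gives item 1, and also

$$S_j(\tau_{t+1})=S_j(\tau_t)+2a_t\big(b_j-S_j(\tau_t)\big).$$

The difference $s_t-S_j(\tau_t)$ vanishes at $t=T$ and obeys the recursion of Lemma 2 with $\psi_t=0$ and $\kappa_t=2$. The derivation of (5) applies to the present step sizes. With $t_0=T$ we have $E_T=Z_T$, so $\sup_{t\ge T}|s_t-S_j(\tau_t)|\to0$ in probability.

Finally, $S_j$ is bounded and so varies by $O(a_t)$ on $[\tau_t,\tau_{t+1})$. Together with (7), this gives item 3. $\square$
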